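\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Out}{\mathrm{Out}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{With four or more candidates, every linear voting method is close
to one that protects voters' first choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ranked voting method satisfies the Strong Favorite Betrayal Criterion
(SFBC) if, however the others vote, each voter has a best response with her
sincere favorite alone in first place. The criterion has been thought almost
impossible to meet without treating first and second place alike. Fix a
number $m\ge4$ of candidates. We prove that every anonymous method defined by
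finitely many linear inequalities in the vote shares, including plurality,
Borda and instant runoff, can be made to satisfy the SFBC exactly by changing
the winner on a fraction of profiles that vanishes as the number $n$ of
voters grows. For $m\ge5$ the fraction is $O(1/n)$, which is optimal for
plurality. For three candidates the statement is false. The majority
criterion can be preserved exactly when $m\ge4$, and the Condorcet criterion
when $m\ge7$, although no linear method satisfies both the Condorcet
criterion and the SFBC. The modified methods are deterministic and anonymous.
They need not be linear, neutral, monotonic or independent of turnout, and
the best responses depend on the exact tallies.
\end{abstract}

\tableofcontents

\section{Introduction}

A ranked voting method that can elect three different candidates and has no
dictator must sometimes reward insincerity \cite{gibbard,satterthwaite}. The
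kind of insincerity that most concerns election reformers is the need to put
a ``lesser evil'' above the candidate one really wants. One may hope to
remove this kind even though others must remain. The Favorite Betrayal
Criterion (FBC) expresses that hope \cite{smith}, and Small \cite{small}
studied the following strong form of it.

\begin{definition}
A method satisfies the \textbf{Strong Favorite Betrayal Criterion} (SFBC)
if, for any ballots cast by the other voters, a voter can obtain the best
outcome available to her with a ballot that has her sincere favorite alone in
first place.
\end{definition}

The standard example is antiplurality voting, which elects the candidate
ranked last least often. It complies because it cannot tell first place from
second. Small asked what other methods comply, and whether any of them gives
first place a real meaning. Working with anonymous, neutral methods defined
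by linear inequalities, he sorted the possibilities into four types according
to the normal vectors of their boundaries. His analysis of two types leads to
point systems that score the first two places equally. He found a further
type to be heavily restricted, and set aside the remaining one (his Type 3)
as pathological. He concluded that the SFBC is extremely hard to satisfy, and
expected most of his results to survive without linearity. The literature
still regards compliant ranked methods as rare \cite{lieberman}. The
Condorcet criterion, in particular, is held to be incompatible with the FBC
on the strength of three-candidate examples \cite{venzke}.

We show that once methods outside Small's hypotheses are admitted, the answer
is reversed: with four or more candidates, compliant methods can be found
next to \emph{every} linear method. There are $m$ candidates and $n$ voters,
with $m$ fixed. Our results are these.

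\begin{enumerate}
\item For $m\ge4$, every linear method can be repaired so that it satisfies
the SFBC at every profile. The repair changes the winner on a fraction
$O(n^{-1/2})$ of the profiles if $m=4$, and $O(1/n)$ if $m\ge5$
(Theorem~\ref{thm:main}). The latter is the order of the frequency of exact
ties in plurality voting, and for plurality it cannot be improved
(Theorem~\ref{thm:rate}).

\item For $m\ge5$ much more than first place can be protected. Insincerity
can be confined to the last $k$ places of the ballot whenever $k!\ge m+8$.
With five to sixteen candidates, the last four places suffice
(Theorem~\ref{thm:main}).

\item The threshold of four candidates is sharp, since instant runoff with
three candidates has no such repair (Theorem~\ref{thm:three}).

\item A repair satisfying the SFBC can retain the majority criterion if
$m\ge4$, the Condorcet criterion if $m\ge7$, and the Condorcet and Pareto
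criteria together if $m\ge9$ (Theorem~\ref{thm:condorcet}). For $m\ge28$, a
separate construction gives a monotonic Condorcet method satisfying the SFBC
(Theorem~\ref{thm:monotone}). In contrast, no linear Condorcet method
satisfies it for any $m\ge3$ (Theorem~\ref{thm:linear}).
\end{enumerate}

Applied to plurality, the first result gives a compliant method in which
first places alone decide almost every large election.

An example shows where the difficulty lies. Suppose that $x$, $y$ and $z$
have $45\%$, $40\%$ and $15\%$ of the first places, and that a compliant
method elects $x$. Let a third of the supporters of $x$ adopt $z$ as their
favorite, one after another. Each must be able to put $z$ first while the
winner remains $x$ or $z$. In the end $y$ leads by ten points and still
loses. So adjusting close elections is not enough. Every exception forces
further exceptions, which run far into the region where $y$ ought to win. We
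must steer all of them, for every possible sequence of voters, into a very
small set.

One ingredient is old. If the winner is read from a sum of ballot labels
modulo some number, any voter can choose the winner. This is the modulo game
of implementation theory \cite{saijo}, and it appears as an artificial voting
rule in \cite{mpr}. Used everywhere, it disconnects the outcome from the
preferences. What is new here is a way to confine it, using Small's Type 3
vectors, without creating violations at the edge of the set where it is used.
The aim of approximating an arbitrary rule by one with better incentives is
shared with Birrell and Pass \cite{birrell}, whose rules are randomized and
approximately strategy-proof. Ours are deterministic and satisfy a weaker
incentive criterion exactly.

We do not propose these methods for public elections. The SFBC lets a
voter's ballot depend on the exact tallies of all other ballots, and our
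construction makes full use of this, so the usual objections to modulo games
apply \cite{jackson}. The results determine how much the criterion itself
demands, and therefore how much of its reputation is owed to other
assumptions.

\section{Ballot Design}

There are $m\ge3$ candidates $c_1,\dots,c_m$. A ballot is a strict ranking of
all of them. We write $\B$ for the set of ballots and $d=m!$ for its size.
For these ballots the FBC and the SFBC coincide. Equal rankings are discussed
in Section~\ref{sec:equal}.

For $1\le k\le m-1$, a \textbf{$k$-class} is the set of the $k!$ ballots that
have a given list of $m-k$ candidates in the first $m-k$ places. Thus an
$(m-1)$-class consists of all ballots with a given first choice.

\section{Criteria}

A \textbf{profile} $\p=(p_\pi)_{\pi\in\B}$ records how many voters cast each
ballot, and $P_n$ is the set of profiles with $n$ voters. A \textbf{method}
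assigns one winner to each profile, for every $n\ge1$. All methods are
therefore deterministic and anonymous. We write $(\cdot,\cdot)$ for the inner
product in $\R^d$ and $\I$ for the vector of ones. The following criteria are
assumed only where we say so.

\begin{enumerate}
\item Linearity: There are finitely many vectors $\N_i\in\R^d$, none a
multiple of $\I$, such that whenever all the numbers $(\p,\N_i)$ are nonzero,
their signs determine the winner. The other profiles may be decided in any
way.

\item Majority: A candidate ranked first by more than half of the voters
wins.

\item Condorcet: Say that $x$ \emph{beats} $y$ if more than half of the
voters rank $x$ above $y$. A candidate who beats all others, called a
Condorcet winner, wins.

\item Pareto: Say that $x$ \emph{dominates} $y$ if every voter ranks $x$
above $y$. A dominated candidate does not win.

\item Monotonicity: If some voters raise the winner and keep the other
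candidates in the same relative order, the winner is unchanged.
\end{enumerate}

Our Linearity combines the Linearity and No Turnout Quota criteria of
\cite{small}. Up to tie-breaking, linear methods are the generalized scoring
rules, or hyperplane rules, of \cite{xia,mpr}. They include all positional
methods, instant runoff, Bucklin, Copeland, maximin and ranked pairs.

\section{Outline}

Section~\ref{sec:formalism} defines thin sets of profiles, which at every
scale are no larger than a hyperplane. Section~\ref{sec:incentives} restates
the SFBC and introduces closed sets, in which a voter can stay whatever she
puts at the top of her ballot. Section~\ref{sec:closed} contains the main
geometric step: with five or more candidates, every thin set lies in a closed
thin set. In Section~\ref{sec:repair} we surround the boundaries of a method
with nested closed sets and switch on a modulo game one candidate at a time.
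The remaining sections treat three candidates, majorities, and equal
rankings. Each theorem is stated at the end of the argument that proves it.

\section{Formalism}\label{sec:formalism}

\subsection{Vector Notation and Boundaries}

We use the geometric picture of \cite{saari,small}, but with counts in place
of fractions, since single voters will matter. A ballot $\pi$ is identified
with its basis vector in $\R^d$. If the other voters form the profile
$\q\in P_{n-1}$, a voter who casts $\pi$ produces $\q+\pi$. Under a method
$f$, the outcomes available to her are
\[
 \Out_f(\q)=\{f(\q+\pi):\pi\in\B\}.
\]
The \textbf{boundary} of $f$ is the set
\[
 S_f=\{\q+\pi:\ \pi\in\B,\ |\Out_f(\q)|\ge2\}.
\]
Two profiles $\q+\pi$ and $\q+\pi'$ are \emph{neighbors}. For a set $X$ of
profiles, $X^+$ denotes $X$ together with all neighbors of its members.

Distances are taken in the maximum norm, and a \emph{cube} of radius $r$ is a
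closed ball in that norm. Constants in $O(\cdot)$ may depend on $m$ and on
the method, set or distribution under discussion, but never on $n$. We will
often use the fact that, for $r\le R$, the part of an $e$-dimensional affine
space inside a cube of radius $R$ can be covered by $O((R/r)^e)$ cubes of
radius $r$.

\subsection{Thin Sets}

The set $P_n$ spans an affine space of dimension $d-1$, so a hyperplane
within it has dimension $d-2$.

\begin{definition}
A set $X$ of profiles is \textbf{thin} if there is a constant $K$ such that,
for all $n$, all $1\le r\le R$ and every cube $Q$ of radius $R$, the set
$X\cap P_n\cap Q$ can be covered by at most $K(R/r)^{d-2}$ cubes of radius
$r$.
\end{definition}

Subsets and finite unions of thin sets are thin. If $X$ is thin then so is
$X^+$, as one sees by doubling the cubes.

Let $g$ be linear and suppose that $|\Out_g(\q)|\ge2$. For some $i$, the
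numbers $(\q+\pi,\N_i)$ are neither all positive nor all negative. They are
then all at most $2\|\N_i\|$ in absolute value. Since $\N_i$ is not a
multiple of $\I$, every $\q+\pi$ is within a bounded distance of the
$(d-2)$-dimensional space $\{\p:(\p,\I)=n,\ (\p,\N_i)=0\}$. Hence $S_g$ is
thin.

Next we estimate the probability of a thin set $X$. Taking $r=1$ shows that a
cube of radius $R$ contains $O(R^{d-2})$ points of $X\cap P_n$. With $R=n$,
this is a fraction $O(1/n)$ of $P_n$, whose size has order $n^{d-1}$.

Suppose instead that ballots are drawn independently from a fixed
distribution $\theta$ with full support. By Stirling's formula, no profile
has probability more than $O(n^{-(d-1)/2})$. Let $\p$ be at distance $\rho$
from $n\theta$, and split the voters into two nearly equal halves. For $\p$
to occur, one half must be at least $\rho/2$ from its mean, and the other
half must then take one specified value. Hoeffding's inequality gives
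\[
 \Pr(\p)=O\bigl(n^{-(d-1)/2}e^{-\rho^2/(2n)}\bigr).
\]
Now sum over a grid of cubes of radius $\sqrt n$. Each holds $O(n^{(d-2)/2})$
points of $X\cap P_n$, and the exponential factors have a bounded sum. We
have shown the following.

\begin{theorem}\label{thm:thin}
The boundary of a linear method is thin. A thin set contains a fraction
$O(1/n)$ of $P_n$. It has probability $O(n^{-1/2})$ when the ballots are
drawn independently from a fixed distribution with full support.
\end{theorem}

\section{Voter Incentives and Geometry}\label{sec:incentives}

\subsection{Individuals and Factions}

Consider this condition on a method $f$:
\begin{quote}
$(\ast)$ For every $\q$, every ballot $\pi$ and every candidate $a$, some
ballot $\pi'$ with $a$ first has $f(\q+\pi')\in\{f(\q+\pi),a\}$.
\end{quote}
If $(\ast)$ holds and $\pi$ is a best response for a voter whose favorite is
$a$, then $\pi'$ is a best response too. Conversely, assume the SFBC and
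apply it to a voter whose favorite is $a$ and whose second choice is
$f(\q+\pi)$, if that differs from $a$. This gives $(\ast)$. Using $(\ast)$ on
several voters in turn, we obtain the second part of the next statement.

\begin{theorem}\label{thm:faction}
The SFBC is equivalent to $(\ast)$. If it holds and $x$ wins at some profile,
then for any candidate $a$, any set of voters can replace their ballots by
ballots with $a$ first in such a way that $x$ or $a$ wins.
\end{theorem}

It will be no harder to protect a longer part of the ballot.

\begin{definition}
A method $f$ is \textbf{$k$-sincere} if every voter always has a best
response in the $k$-class of her sincere ranking. It is \textbf{$k$-free} if,
for every $\q$ and every $k$-class $C$,
\[
 \{f(\q+\pi):\pi\in C\}=\Out_f(\q).
\]
\end{definition}

Being $1$-sincere is strategy-proofness, and being $(m-1)$-sincere is the
SFBC. A $k$-free method is $k$-sincere, and so satisfies the SFBC. It also
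protects arbitrary coalitions. By replacing ballots one at a time, a
coalition can reach any outcome available to it while every member is sincere
in the first $m-k$ places.

\subsection{Labels, Signals and Closed Sets}

From here through Theorem~\ref{thm:main} we assume $m\ge4$ and fix two
integers $k$ and $t$:
\begin{itemize}
\item If $m=4$, take $k=3$ and $t=1$.
\item If $m\ge5$, take any $k\le m-1$ with $k!\ge m+8$, and $t=3$. Such a $k$
is at least $4$, and $k=m-1$ always qualifies.
\end{itemize}
The word \emph{class} will mean $k$-class. Put
\[
 \ell=k!/2^t,\qquad G=\Z_\ell\times\Z_2^t,\qquad G_0=\{0\}\times\Z_2^t .
\]
In both cases $G\setminus G_0$ has at least $m$ elements.

Choose a labeling $\lambda:\B\to G$ that is a bijection on every class, and
extend it to profiles by $\lambda(\p)=\sum_\pi p_\pi\lambda(\pi)$. As $\pi$
runs through any one class, $\lambda(\q+\pi)$ runs through all of $G$. Let
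$h$ be the first coordinate of $\lambda$, with values in $\Z_\ell$.

A \textbf{signal} is a vector $w\in\{0,1\}^{\B}$, and its value at a profile
is the integer $w(\p)=(\p,w)$. A \textbf{frame} is a list of signals
$(w_1,\dots,w_t)$ such that
\[
 \pi\mapsto\bigl(h(\pi),w_1(\pi),\dots,w_t(\pi)\bigr)
\]
maps every class bijectively onto $\Z_\ell\times\{0,1\}^t$. The last $t$
coordinates of $\lambda$ give one frame, and reordering a frame gives
another. Each signal in a frame attains both its maximum and its minimum
among the ballots with any given first choice. This is the defining property
of the Type 3 vectors of \cite{small}.

\begin{definition}
A set $Z$ of profiles is \textbf{closed} if, whenever $\q+\pi\in Z$, every
class contains a ballot $\pi'$ with $h(\pi')=h(\pi)$ and $\q+\pi'\in Z$.
\end{definition}

Unions of closed sets are closed. If $w$ belongs to a frame, then every level
set $\{\p:w(\p)=b\}$ is closed, and we call it a \emph{wall}. The boundary of
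a method is usually not closed. Our plan is to guide voters who leave the
boundary until they reach a wall.

\section{Small Closed Sets}\label{sec:closed}

\subsection{Guided Voters Reach a Wall or Stay Nearby}

Call $u=(w_1,\dots,w_{t-1})$ a \emph{partial frame} if some signal $w$ makes
$(u,w)$ a frame, and call any such $w$ a \emph{completion} of $u$. When $t=1$
the only partial frame is the empty list. Each class splits into pairs of
ballots having the same values of $h$ and $u$. The completions of $u$ are
exactly the signals that take both values on every one of these pairs.

For each $u$, fix one completion $s_u$, and call a ballot \emph{preferred} if
$s_u$ equals $1$ on it. A \textbf{$u$-step} replaces one ballot $\pi$ of a
profile by a preferred ballot with the same values of $h$ and $u$. Whatever
$\pi$ is, every class contains exactly one such replacement. A $u$-step does
not change the values of $w_1,\dots,w_{t-1}$ on the profile.

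Let $L$ be a positive integer, and let $\p_0,\dots,\p_e$ be a sequence of
$u$-steps. Suppose that no completion of $u$ has a value divisible by $L$ at
any of $\p_0,\dots,\p_{e-1}$. We will bound $\delta=\p_e-\p_0$ independently
of $e$.

A signal changes by at most $1$ in each step, so every completion $w$ stays
in a closed interval between two consecutive multiples of $L$. Hence
$|(\delta,w)|\le L$. Ballots that are not preferred are never added, so
$\delta_\pi\le0$ for them. As the coordinates of $\delta$ sum to zero,
\[
 \sum_{\pi\ \text{not preferred}}|\delta_\pi|=(\delta,s_u)\le L .
\]
Now let $\beta$ be preferred, and let $\beta'$ be the other member of its
pair. Exchanging the values of $s_u$ on this pair gives another completion
$s'$, and
\[
 |\delta_\beta-\delta_{\beta'}|=|(\delta,s_u)-(\delta,s')|\le2L .
\]
Thus $|\delta_\beta|\le3L$, and we have the estimate on which the
construction rests.

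\begin{theorem}\label{thm:trap}
Suppose that, along a sequence of $u$-steps, no completion of $u$ has a value
divisible by $L$ before the last term. Then the last term is within distance
$3L$ of the first.
\end{theorem}

\subsection{Every Thin Set Lies in a Closed Thin Set}

Let $m\ge5$, so that $t=3$, and let $X$ be thin. We will enlarge $X$ to a
closed set that is still thin. Closely spaced walls are reached quickly but
contain many profiles, while widely spaced walls have the opposite defect. We
therefore use all spacings in turn. Two signals hold the profile on an
intersection of two walls, while the third guides it to a wall from a sparser
family.

Fix $n$, and let $J\ge0$ be least with $2^J\ge n$. For each \emph{level}
$j=0,\dots,J$ and each partial frame $u=(w_1,w_2)$, we define exits, runs and
starts.
\begin{itemize}
\item For $j<J$, a profile $\p$ is an \emph{exit} for $(j,u)$ if $2^{j+1}$
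divides $w(\p)$ for some completion $w$ of $u$. Level $J$ has no exits.
\item A \emph{run} for $(j,u)$ is a sequence of zero or more $u$-steps that
begins at a start for $(j,u)$ and has no exit for $(j,u)$ before its last
term.
\item The \emph{starts} for $(0,u)$ are the points of $X\cap P_n$. If a run
for $(j,(w_1,w_2))$ ends at an exit $\p$, witnessed by the completion $w$,
then $\p$ is a start for $(j+1,(w_2,w))$. There are no other starts.
\end{itemize}
The list $(w_2,w)$ is a partial frame, since $w_1$ completes it. Let $Z$ be
the set of last terms of all runs, for all $n$. Runs with no steps show that
$X\subseteq Z$.

To see that $Z$ is closed, let $\p=\q+\pi\in Z$. Among the runs ending at
$\p$, take one of highest level, say for $(j,u)$. Then $\p$ is not an exit
for $(j,u)$, since otherwise it would by itself be a run of level $j+1$. So
every $u$-step from $\p$ extends the run. Every class offers a $u$-step
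replacing $\pi$, and this step preserves $h$.

To see that $Z$ is thin, we record two facts about the last term $\p$ of a
run for $(j,(w_1,w_2))$. First, by induction on $j$,
\begin{equation}\label{eq:div}
 w_1(\p)\in2^{j-1}\Z\quad\text{and}\quad w_2(\p)\in2^j\Z .
\end{equation}
Second, a run of level $i$ moves a distance of at most $3\cdot2^{i+1}$. For
$i<J$ this is Theorem~\ref{thm:trap}, and for $i=J$ it holds because $P_n$
has diameter $n$. Summing over $i\le j$ gives
\begin{equation}\label{eq:dist}
 \operatorname{dist}(\p,X\cap P_n)\le12\cdot2^j .
\end{equation}

Let $W_j$ be the set of real vectors with coordinate sum $n$ at which both
signals of some partial frame take values in $2^{j-1}\Z$. These sets decrease
with $j$, and by (\ref{eq:div}) every run of level $j$ ends in $W_j$. The
vectors $\I,w_1,w_2$ are linearly independent, because $(w_1,w_2)$ takes all
four values on ballots. So $W_j$ is a union of affine spaces of dimension
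$d-3$. There are finitely many partial frames, and hence a cube of radius at
most $13\cdot2^j$ meets only $O(1)$ of these spaces. For $r\le2^j$, the part
of $W_j$ in such a cube can therefore be covered by
\begin{equation}\label{eq:wall}
 O\bigl((2^j/r)^{d-3}\bigr)
\end{equation}
cubes of radius $r$.

Now let $Q$ be a cube of radius $R$, let $1\le r\le R$, and let $Q'$ be the
concentric cube of radius $13R$. We cover $Z\cap P_n\cap Q$ according to the
level of the run.
\begin{enumerate}
\item Levels with $2^j\le r$. By (\ref{eq:dist}), these points are within
$12r$ of $X\cap P_n\cap Q'$. Since $X$ is thin, $O((R/r)^{d-2})$ cubes of
radius $r$ cover all of them.

\item Levels with $r<2^j\le R$. Cover $X\cap P_n\cap Q'$ by
$O((R/2^j)^{d-2})$ cubes of radius $2^j$, and enlarge each by a factor of
$13$. By (\ref{eq:dist}), the enlarged cubes cover the points of level $j$ in
$Q$. By (\ref{eq:wall}), the number of cubes of radius $r$ needed for these
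points is
\[
 O\bigl((R/2^j)^{d-2}(2^j/r)^{d-3}\bigr)
 =O\bigl((R/r)^{d-2}\cdot r/2^j\bigr).
\]
The factors $r/2^j$ sum to at most $2$.

\item Levels with $2^j>R$. All these points lie in $W_i$, where $i$ is least
with $2^i>R$. As $2^i\le2R$, (\ref{eq:wall}) covers them by $O((R/r)^{d-3})$
cubes.
\end{enumerate}
The total is $O((R/r)^{d-2})$, with a constant independent of $n$. This
proves:

\begin{theorem}\label{thm:closure}
If $m\ge5$, every thin set is contained in a closed thin set.
\end{theorem}

\subsection{Towers}

We will need several closed sets, each surrounding the next. Put $T=2m+1$.

\begin{definition}
A \textbf{tower} over a set $S$ of profiles is a sequence of closed sets
$Z_1,\dots,Z_T$ with $S\subseteq Z_T$ and $Z_{j+1}^+\subseteq Z_j$ for $j<T$.
\end{definition}

Let $S$ be thin. If $m\ge5$, apply Theorem~\ref{thm:closure} to $S$ to get
$Z_T$, then to $Z_T^+$ to get $Z_{T-1}$, and so on. All these sets are thin.

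If $m=4$, a frame is a single signal, and we use the single spacing
$L=\lceil\sqrt n\,\rceil$. Let $V_i$ be the set of profiles in $P_n$ at which
some frame has a value within $i$ of a multiple of $L$. It is a union of
walls, so it is closed, and $V_i^+\subseteq V_{i+1}$. For $Y\subseteq P_n$,
let $E(Y)$ be the set of last terms of sequences of zero or more steps that
begin in $Y$ and do not meet $V_0$ before their last term. Then
$V_i\cup E(Y)$ is closed, since a sequence ending outside $V_0$ can be
extended by any step. Define
\[
 U_0=V_0\cup E(S\cap P_n),\qquad
 U_i=V_i\cup E(U_{i-1}^+\setminus V_i)\quad(1\le i<T).
\]
The sets $Z_j=U_{T-j}$, taken for all $n$, form a tower over $S$.

A point of $U_{i-1}^+\setminus V_i$ is within distance $1$ of
$U_{i-1}\setminus V_{i-1}$. By Theorem~\ref{thm:trap} and induction,
$U_i\setminus V_i$ therefore lies within $(i+1)(3L+1)$ of $S\cap P_n$. It is
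covered by $O((n/L)^{d-2})$ cubes of radius $L$, each holding $O(L^{d-1})$
points of $P_n$. The set $V_i$ consists of $O(n/L)$ walls, each holding
$O(n^{d-2})$ points of $P_n$. So $U_i$ is a fraction $O(L/n+1/L)$ of $P_n$.
Combining the two cases gives:

\begin{theorem}\label{thm:tower}
Let $m\ge4$. Every thin set has a tower over it in which $Z_1$ is thin if
$m\ge5$, and contains a fraction $O(n^{-1/2})$ of $P_n$ if $m=4$.
\end{theorem}

\section{Repairing a Method}\label{sec:repair}

\subsection{The Construction}

Let $g$ be a method with thin boundary, and take a tower over $S_g$ from
Theorem~\ref{thm:tower}. We will construct a $k$-free method that agrees with
$g$ outside $Z_1$. The \emph{depth} $D(\p)$ of a profile is the largest $j$
with $\p\in Z_j$, or $0$ if there is none. The depths of two neighbors differ
by at most $1$.

Choose distinct elements $\gamma_1,\dots,\gamma_m$ of $G\setminus G_0$. For
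each candidate $x$, define maps $\phi^x_0,\dots,\phi^x_T$ from $G$ to the
candidates as follows.
\begin{itemize}
\item The map $\phi^x_0$ is constant, with value $x$.
\item For $i=1,\dots,m$, obtain $\phi^x_{2i-1}$ from $\phi^x_{2i-2}$ by
setting all values on $G_0$ to $c_i$. Then obtain $\phi^x_{2i}$ from
$\phi^x_{2i-1}$ by setting the value at $\gamma_i$ to $c_i$.
\item The last map $\phi^x_T$ sends each $\gamma_i$ to $c_i$ and everything
else to $c_1$. It does not depend on $x$.
\end{itemize}
Let $1\le j\le T$, and let $c$ be a value of $\phi^x_{j-1}$ or of $\phi^x_j$.
Then one of the following holds:
\begin{enumerate}
\item[(i)] there is a $\gamma\in G$ with
$\phi^x_{j-1}(\gamma)=\phi^x_j(\gamma)=c$;
\item[(ii)] $c$ is not a value of $\phi^x_{j-1}$, and $\phi^x_j$ takes the
value $c$ exactly on $G_0$.
\end{enumerate}
To check this, write $c=c_i$. If $c=x$, then all the maps send $\gamma_i$ to
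$x$, so (i) holds. Otherwise $c$ first appears at $j=2i-1$, where (ii) holds.
For $j=2i$, (i) holds on $G_0$, and for larger $j$ it holds at $\gamma_i$.

The repaired method is
\[
 f(\p)=\phi^{\,g(\p)}_{D(\p)}\bigl(\lambda(\p)\bigr).
\]
It agrees with $g$ outside $Z_1$. Fix $\q$ and a class $C$. We must show that
every outcome in $\Out_f(\q)$ is attained by a ballot in $C$.

Suppose first that $|\Out_g(\q)|\ge2$. Then all the profiles $\q+\pi$ lie in
$S_g$ and have depth $T$. The ballot $\pi\in C$ with
$\lambda(\q+\pi)=\gamma_i$ elects $c_i$. So $C$ attains every candidate.

Suppose instead that $\Out_g(\q)=\{x\}$. The profiles $\q+\pi$ are all
neighbors of one another, so their depths lie in $\{j-1,j\}$ for some
$1\le j\le T$. Let $c=f(\q+\pi)$ be an available outcome. In case (i), the
ballot $\pi'\in C$ with $\lambda(\q+\pi')=\gamma$ elects $c$ at either depth.
In case (ii), we must have $\q+\pi\in Z_j$ and $h(\q+\pi)=0$. Because $Z_j$
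is closed, some $\pi'\in C$ has $\q+\pi'\in Z_j$ and $h(\q+\pi')=0$. That
profile has depth $j$ and its label is in $G_0$, so it elects $c$.

Thus $f$ is $k$-free. Moreover $\Out_g(\q)\subseteq\Out_f(\q)$. In the first
situation every candidate is available, and in the second, if $x=c_i$, a
ballot producing the label $\gamma_i$ elects $x$. With
Theorems~\ref{thm:thin} and~\ref{thm:tower}, this gives our main result.

\begin{theorem}\label{thm:main}
Let $g$ be a linear method, or more generally a method with thin boundary.
\begin{enumerate}
\item If $m\ge5$, $k\le m-1$ and $k!\ge m+8$, there is a $k$-free method $f$
that differs from $g$ only on a thin set. The two methods disagree on a
fraction $O(1/n)$ of $P_n$, and with probability $O(n^{-1/2})$ for
independent ballots from any fixed distribution with full support.
\item If $m=4$, there is a $3$-free method $f$ that disagrees with $g$ on a
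fraction $O(n^{-1/2})$ of $P_n$.
\end{enumerate}
In both cases $f$ satisfies the SFBC for every number of voters, and
$\Out_g(\q)\subseteq\Out_f(\q)$ for all $\q$.
\end{theorem}

\subsection{The Rate Cannot Be Improved for Plurality}

Let $g$ be plurality, with ties broken in favor of the lowest index, and let
$f$ satisfy the SFBC. Consider $\q\in P_{n-1}$ in which $c_1$ and $c_2$ have
equally many first places, at least two more than anyone else. Under $g$, a
ballot with $c_2$ first elects $c_2$, and every ballot with $c_3$ first
elects $c_1$. This violates $(\ast)$, so $f$ and $g$ differ at one of the
profiles $\q+\pi$.

The number of such $\q$ has order $n^{d-2}$, and a profile has the form
$\q+\pi$ for at most $d$ choices of $\q$. Also, the number of such $\q$
within $\sqrt n$ of $n\I/d$ has order $n^{(d-2)/2}$. For these, Stirling's
formula gives each $\q+\pi$ a probability of order $n^{-(d-1)/2}$ under
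independent uniform ballots. Both rates in the first part of
Theorem~\ref{thm:main} are therefore attained.

\begin{theorem}\label{thm:rate}
Let $m\ge3$. Every method satisfying the SFBC differs from plurality with a
fixed tie-breaking order on a fraction $\Omega(1/n)$ of $P_n$, and with
probability $\Omega(n^{-1/2})$ for independent uniform ballots.
\end{theorem}

\section{Three Candidates}

With three candidates, the SFBC leaves a voter only two ballots to choose
from. We show that two are too few for instant runoff, whatever the number of
candidates. The reason is that they force a kind of monotonicity on average.

Let $m\ge3$, let $f$ be $2$-sincere, and fix distinct candidates $x,y,z$. Put
$\chi(\p)=1$ if $f(\p)=x$, and $\chi(\p)=0$ otherwise. Let
$\{\alpha,\alpha'\}$ be a $2$-class with $x$ first. Let $\{\beta,\beta'\}$ be
a $2$-class with $z$ first in which $\beta$ has $x$ last. For every $\q$,
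\begin{equation}\label{eq:avg}
 \chi(\q+\alpha)+\chi(\q+\alpha')\ \ge\ \chi(\q+\beta)+\chi(\q+\beta').
\end{equation}
Indeed, if the right side is $1$ then $x$ is available, and a voter with
sincere ranking $\alpha$ must be able to elect $x$ with $\alpha$ or
$\alpha'$. If the right side is $2$, then the best outcome for a voter with
sincere ranking $\beta$ is her last choice. So $\Out_f(\q)=\{x\}$, and the
left side is also $2$.

Now suppose that, along some sequence of values of $n$ tending to infinity,
there are $2$-sincere methods that differ from instant runoff on a vanishing
fraction of $P_n$. Let $v=\alpha+\alpha'-\beta-\beta'$. Let $\psi\ge0$ be a
smooth function on $\R^d$ with compact support in the open positive orthant.
Multiply (\ref{eq:avg}) by $\psi(\q/n)$ and sum over $\q\in P_{n-1}$ to get
\[
 \sum_{\p\in P_n}\chi(\p)\Bigl[
 \psi\bigl(\tfrac{\p-\alpha}{n}\bigr)+\psi\bigl(\tfrac{\p-\alpha'}{n}\bigr)
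 -\psi\bigl(\tfrac{\p-\beta}{n}\bigr)-\psi\bigl(\tfrac{\p-\beta'}{n}\bigr)
 \Bigr]\ge0 .
\]
The bracket equals $-n^{-1}\partial_v\psi(\p/n)+O(n^{-2})$. Multiplying by
$n/|P_n|$ and passing to the limit gives
\[
 \int_W\partial_v\psi\le0,
\]
where $W$ is the region of the unit simplex in which instant runoff elects
$x$. The same holds for translates of $\psi$. Hence
\begin{equation}\label{eq:mono}
 \tau\mapsto\int_W\psi(\xi-\tau v)\,d\xi
\end{equation}
is nondecreasing as long as the translated support stays in the open positive
orthant.

Consider the point of the simplex with share $0.38$ on $\alpha$, $0.30$ on a
ballot beginning $y\succ x$, $0.30$ on $\beta$ and $0.02$ on $\beta'$. Any
other candidates are eliminated first. Then $y$ is eliminated, and $x$ wins
with share $0.68$. After we add $0.02\,v$, the first-place shares of $x,y,z$
are $0.42$, $0.30$ and $0.28$. Now $z$ is eliminated, and $y$ wins with share
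$0.58$.

Mix both points with the same small amount of the uniform distribution. We
get interior points $\xi_0$ and $\xi_0+\tau_0v$, with $\tau_0>0$, such that
$x$ wins near the first and $y$ wins near the second. If $\psi$ is a narrow
bump at $\xi_0$, then (\ref{eq:mono}) is positive at $0$ and zero at
$\tau_0$. This contradiction proves:

\begin{theorem}\label{thm:three}
For each $m\ge3$ there is an $\varepsilon>0$ such that, for all large $n$,
every $2$-sincere method differs from instant runoff on at least a fraction
$\varepsilon$ of $P_n$. In particular, when $m=3$ this holds for every method
satisfying the SFBC.
\end{theorem}

\section{Majorities and the SFBC}

\subsection{Preserving the Majority, Condorcet and Pareto Criteria}
\label{sec:preserve}

The method $f$ of Theorem~\ref{thm:main} occasionally overrules a clear
majority. We now show that such exceptions can be removed without losing the
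SFBC. In each of three cases we define a method $f^*$ that agrees with $g$
wherever $f$ does. To verify $(\ast)$, we fix $\q$, $\pi$ and $a$, and write
$x=f^*(\q+\pi)$. Since $f$ is $k$-free, any outcome in $\Out_f(\q)$ can be
obtained under $f$ with a ballot that begins with any prescribed list of at
most $m-k$ candidates. When we write such a list, later repetitions of a
candidate are to be deleted.

\emph{The majority criterion.} Let $m\ge4$, and let $g$ satisfy this
criterion. Let $f^*$ elect the candidate with more than half of the first
places if there is one, and follow $f$ otherwise. In either event
$x\in\Out_f(\q)$, because $\Out_g(\q)\subseteq\Out_f(\q)$. Choose $\pi'$ with
$a$ first and $f(\q+\pi')=x$. Then $f^*(\q+\pi')\in\{x,a\}$ unless some
$y\ne a$ has a majority of first places in $\q+\pi'$. In that case $y$
already has more than $n/2$ first places in $\q$, so $y=x$. Thus $(\ast)$
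holds.

\emph{The Condorcet criterion.} We first prove the following claim.
\begin{quote}
If $\q+\pi$ has no Condorcet winner, any list $U$ of candidates can be
extended by at most two entries so that, for every ballot $\pi'$ beginning
with the extended list, no candidate outside $U$ is a Condorcet winner of
$\q+\pi'$.
\end{quote}
Let $Y$ be the set of candidates outside $U$ whom nobody beats in $\q$. Any
Condorcet winner of $\q+\pi'$ outside $U$ belongs to $Y$, and any two members
of $Y$ are tied in $\q$. If $Y$ is empty there is nothing to do. Otherwise
let $y$ be the member of $Y$ that $\pi$ ranks highest. There is a candidate
$z\neq y$ whom $y$ fails to beat in $\q+\pi$. Since $z$ does not beat $y$ in
$\q$, the ballot $\pi$ ranks $z$ above $y$, and so $z\notin Y$. Append $z$ to
the list unless it is already there, and then append $y$. In $\q+\pi'$ the
candidate $y$ still fails to beat $z$, and $y$ beats every other member of
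$Y$. This proves the claim.

Now let $m\ge7$, let $g$ satisfy the Condorcet criterion, and take $k=m-3$,
which satisfies $k!\ge m+8$. Let $f^*$ elect the Condorcet winner if there is
one, and follow $f$ otherwise. Again $x\in\Out_f(\q)$.

If $x$ is the Condorcet winner of $\q+\pi$, use the list $(a,x)$. For any
ballot $\pi'$ beginning this way, $x$ still beats every candidate outside
$\{a,x\}$ in $\q+\pi'$. If $\q+\pi$ has no Condorcet winner, use the
extension of $U=(a)$ given by the claim. In both cases the list has at most
three entries, so some $\pi'$ beginning with it has $f(\q+\pi')=x$. Only $a$
or $x$ can be a Condorcet winner of $\q+\pi'$. Hence
$f^*(\q+\pi')\in\{x,a\}$.

\emph{The Condorcet and Pareto criteria together.} Let $m\ge9$, let $g$
satisfy both, and take $k=m-5$, which again satisfies $k!\ge m+8$. Let $f^*$
elect the Condorcet winner if there is one. Otherwise let it elect $f(\p)$ if
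that candidate is undominated, and if not, the undominated candidate of
lowest index who dominates $f(\p)$. This method satisfies both criteria.

If $x$ is the Condorcet winner of $\q+\pi$, put $x_0=x$ and use the list
$(a,x)$. Otherwise put $x_0=f(\q+\pi)$ and use the extension of
$U=(a,x,x_0)$, which has at most five entries. Choose $\pi'$ beginning with
the list and satisfying $f(\q+\pi')=x_0$. In $\q+\pi'$, any Condorcet winner
lies in $\{a,x,x_0\}$, and only $a$ or $x$ can dominate $x_0$. So
$f^*(\q+\pi')\in\{a,x,x_0\}$. If $x_0\notin\{a,x\}$, then $x$ dominates $x_0$
in $\q+\pi$, hence also in $\q+\pi'$, and $x_0$ is not elected. Thus $(\ast)$
holds here as well.

\begin{theorem}\label{thm:condorcet}
Let $g$ be a linear method. Suppose that
\begin{enumerate}
\item $m\ge4$ and $g$ satisfies the majority criterion, or
\item $m\ge7$ and $g$ satisfies the Condorcet criterion, or
\item $m\ge9$ and $g$ satisfies the Condorcet and Pareto criteria.
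\end{enumerate}
Then some method $f^*$ satisfies the SFBC together with the criteria named in
that case, for every number of voters. It differs from $g$ only on a thin set
if $m\ge5$, and on a fraction $O(n^{-1/2})$ of $P_n$ if $m=4$.
\end{theorem}

The three-candidate examples of \cite{venzke} are not contradicted. The
theorem shows that, for strict ballots, the incompatibility cannot be carried
over to all larger numbers of candidates by adding candidates at the bottom
of the rankings.

\subsection{A Monotonic Condorcet Method}

Our repairs need not preserve monotonicity. One might suspect that requiring
it would restore the incompatibility of the Condorcet criterion and the SFBC.
We show that for large $m$ it does not. The method below does not approximate
a prescribed one. It borrows the idea of impartial selection \cite{holzman},
in which nobody's own message affects whether she wins.

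Let $m\ge28$. Split the candidates into groups $A_1,\dots,A_4$, indexed
cyclically, whose sizes are at least $7$ and differ by at most $1$. Number
the members of each $A_i$ by $\Z_{|A_i|}$. Since $(|A_i|-3)!\ge2|A_{i+1}|$,
we can label the orderings of $A_i$ by elements of
$\Z_2\times\Z_{|A_{i+1}|}$ so that every label occurs among the orderings
with any given first three entries. Each ballot induces an ordering of $A_i$.
Let $(b_i,e_i)$ be the sum of the labels of these orderings over all voters.
Select a group by this table, exactly one column of which applies:
\begin{center}
\small
\begin{tabular}{|c|c|c|c|}\hline
$A_1$ & $A_2$ & $A_3$ & $A_4$\\ \hline
$(b_2,b_3)=(0,1)$ & $(b_3,b_1)=(0,1)$ & $(b_1,b_2)=(0,1)$ & $b_1=b_2=b_3$\\
\hline
\end{tabular}
\end{center}
If $A_i$ is selected, let $f$ elect its member numbered $e_{i-1}$.

With her first three places prescribed, a voter can still give all four sums
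any values she likes. So $f$ is $(m-3)$-free, and every candidate is always
available. Let $f^*$ elect the Condorcet winner if there is one, and follow
$f$ otherwise. The argument of Section~\ref{sec:preserve} shows that $f^*$
satisfies the SFBC.

Suppose that $x\in A_i$ wins under $f^*$ and is then raised on some ballots.
If $x$ was the Condorcet winner, $x$ remains so. If there was no Condorcet
winner, nobody other than $x$ becomes one. Among the four sums only
$(b_i,e_i)$ can change, and neither the condition for selecting $A_i$ nor the
number $e_{i-1}$ involves it. So $x$ still wins.

\begin{theorem}\label{thm:monotone}
For every $m\ge28$ there is a monotonic method that satisfies the Condorcet
criterion and the SFBC.
\end{theorem}

\subsection{Linear Condorcet Methods Cannot Comply}

Linearity, on the other hand, does restore the incompatibility. Suppose that
$f$ is linear and satisfies the SFBC. Its hyperplanes cut the open positive
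orthant of $\R^d$ into open cells, each with a single winner. We need the
following condition from \cite[Theorem 1]{small}, and include a proof for our
setting.
\begin{quote}
Suppose that cells with different winners $b$ and $c$ share a facet, whose
normal $\N$ points into the cell of $b$. Then for every $a\ne c$, the largest
component of $\N$ is attained at a ballot with $a$ first.
\end{quote}
Suppose not. Let $\N$ be largest at $\pi$, and smaller by at least $\eta>0$
at all ballots with $a$ first. Take a point $\xi$ of the facet that has
positive coordinates and lies on no other hyperplane. For large $\tau$ there
is a profile $\p$ within a bounded distance of $\tau\xi$ with
$0<(\p,\N)\le K$, where $K$ does not depend on $\tau$. Its winner is $b$. Let
a fixed number of voters, more than $K/\eta$, switch from $\pi$ to ballots
with $a$ first. For large $\tau$, every way of doing so leads into the cell
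of $c$. This contradicts Theorem~\ref{thm:faction}.

Assume now that $f$ also satisfies the Condorcet criterion. Fix distinct
candidates $x,y,z$, and let $H$ be the subspace on which their three pairwise
margins vanish. Choose $\xi\in H$ with positive coordinates, such that each
of $x,y,z$ beats all the remaining candidates, and such that $\xi$ lies on no
hyperplane of $f$ except those that contain $H$. The normal $\N$ of any
hyperplane of $f$ through $\xi$ is then a linear combination of the three
margin vectors. Its components depend only on the relative order of $x,y,z$,
and have this form:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$xyz$ & $yzx$ & $zxy$ & $zyx$ & $xzy$ & $yxz$\\ \hline
$\nu_1$ & $\nu_2$ & $\nu_3$ & $-\nu_1$ & $-\nu_2$ & $-\nu_3$\\ \hline
\end{tabular}
\end{center}
The largest component is $M=\max_i|\nu_i|$. Let $\pi_1,\pi_2,\pi_3$ be
ballots with the relative orders $xyz$, $yzx$ and $zxy$.

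Consider a facet near $\xi$, with $\N$ pointing out of a cell won by some
$c\ne z$ and into a cell with a different winner. Small's condition for $a=z$
says that $\nu_3=M$ or $\nu_1=-M$. Either way,
$(\pi_1-\pi_3,\N)=\nu_1-\nu_3\le0$. So near $\xi$, a winner other than $z$
cannot be unseated by crossing a facet in the direction $\pi_1-\pi_3$.

Start at $\zeta=\xi+\varepsilon(\pi_1+\pi_2+\pi_3)$, with $\varepsilon>0$
small. Moving by $\varepsilon(\pi_1-\pi_3)$, by $\varepsilon(\pi_2-\pi_1)$ or
by $\varepsilon(\pi_3-\pi_2)$ makes $x$, $y$ or $z$, respectively, the
Condorcet winner. Perturb $\zeta$ slightly so that these three segments begin
and end in cells and cross only one hyperplane at a time. The first segment
shows that the winner at $\zeta$ is $z$ or $x$. By symmetry, the second shows
that it is $x$ or $y$, and the third that it is $y$ or $z$. No candidate
meets all three requirements.

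\begin{theorem}\label{thm:linear}
For $m\ge3$, no linear method satisfies both the Condorcet criterion and the
SFBC.
\end{theorem}

\section{Equal Rankings}\label{sec:equal}

Theorem~\ref{thm:main} remains true if $\B$ contains finitely many further
ballots, such as rankings with ties or truncated rankings. Put $d=|\B|$, keep
the same classes of strict rankings, and let $\lambda$ and all signals be
zero on the further ballots. These ballots are never preferred, so the sum in
the proof of Theorem~\ref{thm:trap} includes them. Each can be replaced by a
ballot of any class with the same values of $h$ and of any given frame. The
rest of the proof is unchanged. Every available outcome can then be obtained
with a strict ballot from any class. A voter never needs to rank another
candidate even equal to her favorite, which is what distinguishes the SFBC
from the FBC.

\section{Conclusions}

Among anonymous methods with four or more candidates, the SFBC rules out no
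linear method as a large-electorate limit. With five or more, compliance can
be obtained by changing a set of profiles whose size has the order of a tie
hyperplane. With seven or more, it is compatible with always electing the
Condorcet winner. Real restrictions arise when there are only three
candidates, or when the criterion is combined with a regularity assumption
such as linearity. Reformers who want voters to be safe in supporting their
favorites must therefore ask for more than the SFBC alone.

We have not determined whether the rate $O(1/n)$ can be reached with four
candidates, whether the number of insincere places must grow with $m$, or how
far the thresholds $7$, $9$ and $28$ can be lowered. Nor do we know whether
the repair of a neutral method can always be made independent of turnout and
neutral apart from unavoidable ties.

\end{document}
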